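# Implicit differentiation for counting the edges of the totally positive Gaussian MLE

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous déterminons le nombre d'arêtes du maximum de vraisemblance gaussien sous contrainte de positivité totale, en intégrant sa Jacobienne par rapport aux données.

**Abstract.** We determine how sparse the Gaussian maximum likelihood estimator under total positivity is, by integrating its Jacobian with respect to the data. For $n$ samples of a well-conditioned, totally positive model in high dimension $p$, the estimated graph has expected average degree of order $\sqrt{n\log p}$, whatever the true graph. For independent variables we obtain the exact equivalent $\sqrt{n\log(p^2/n)}$.

## 1 Introduction

A Gaussian vector is totally positive (MTP₂) when its precision matrix belongs to the set $\mathcal M$ of M-matrices, the positive definite matrices with nonpositive off-diagonal entries [1]. The maximum likelihood estimator (MLE) in this model is

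$$
\hat\Theta=\operatorname*{argmin}_{\Theta\in\mathcal M}\ \underbrace{-\log\det\Theta+\langle S,\Theta\rangle}_{=\Phi_S(\Theta)},\tag{1}
$$

where $S=\frac1n\sum_{t=1}^n x_tx_t^\top$ and the $x_t\in\mathbb R^p$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. It exists almost surely as soon as $n\ge2$ [2, 3].

Although (1) has no penalty, its solution has exact zeros. It therefore defines a graph $\hat G$, whose edges are the pairs $i\neq j$ with $\hat\Theta_{ij}\ne0$. This automatic sparsity is a main argument for using (1) in place of the Graphical Lasso [3]. To our knowledge, however, no rate is known for the number of edges when $p$ grows with $n$, even for $\Sigma=I$.

We answer this question for the average degree $\bar d$ of $\hat G$. Our contributions are the following.

- For every MTP₂ Gaussian with largest correlation $\rho$, and $n\ge C\log p$, we prove $\mathbb E\bar d\le C\sqrt{n\log p}/(1-\rho)$. A similar bound holds when the Gaussian is not MTP₂ (Section 3).
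- For independent variables, with $p\gg\sqrt n$ and $n\gg\log^4p$, we prove $\bar d\sim\sqrt{n\log(p^2/n)}$ and identify almost all the edges (Section 4).
- In the same regime, we prove a lower bound of this order for every well-conditioned MTP₂ model, whether its graph is empty or complete (Section 5).

Estimation error bounds cannot give the upper bounds, because they do not see small nonzero entries. The Jacobian does see them. Pouliquen, Gonçalves, Massias and Vayer [4] showed that the Jacobian of the weighted Graphical Lasso is governed by the inverse of $\hat\Theta^{-1}\otimes\hat\Theta^{-1}$ restricted to the support. In Section 2 we carry their formula over to (1) and compute the expectation of a weighted trace of it. We then show that every edge contributes to this trace.

**Related work.** The closest result is that of Lauritzen, Uhler and Zwiernik [3]. They show that $\hat G$ lies within the pairs whose sample correlation is at least the product of the correlations along a maximum weight spanning forest. For independent variables in the regime above, products along paths of two or more edges are $O(\log p/n)=o(n^{-1/2})$. That bound thus keeps about half of all pairs.

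Soloff, Guntuboyina and Jordan [5] bound the symmetrized Stein loss of (1) by $C\sqrt{\log p/n}/(1-\rho)$. We borrow their parameter $\rho$ and their use of uniform deviations over $\mathcal M$. Other works obtain sparse graphs by changing the procedure, through thresholding [2], testing [6], reweighted penalties [7] or spectral sparsification [8].

The formula of [4] extends work on the Lasso [9]. Stein's identity [10] is known to count active constraints in least squares problems [11, 12, 13], where the Jacobian of the fit is a projection. Its Wishart version is due to Stein and Haff [14]. Our Jacobian with respect to the data is not a projection, and its order $np$ can be far smaller than the number of pairs. Links between the Graphical Lasso and thresholding are studied in [15].

**Notation.** Rescaling the variables does not change $\hat G$, so we assume $\Sigma_{ii}=1$. We also assume $p\ge2$ and $n\ge20$. The data matrix $X\in\mathbb R^{n\times p}$ has rows $x_t$ and columns $X_j$. We write $W=\hat\Theta^{-1}$, and $d_i$ for the degree of $i$ in $\hat G$. Between matrices, $\ge$ is the entrywise order and $\succeq$ the semidefinite order. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. By $A_{NN}^{-1}$ we mean the inverse of the submatrix $A_{NN}$. The positive constants $c,C$ are universal unless stated otherwise.

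## 2 Differentiating the estimator

**M-matrices.** If $K\in\mathcal M$, then $K^{-1}\ge0$ [16]. The Schur complement formula then gives closure under marginalization: the inverse of every principal submatrix of $K^{-1}$ is an M-matrix. Moreover, $\mathbf 1^\top K\mathbf 1\ge0$ reads

$$
\textstyle\sum_{i\ne j}|K_{ij}|\le\operatorname{tr}K.\tag{2}
$$

**Sampling error.** Let $a$ be the largest and $b$ the smallest number such that $a\Sigma_{II}\preceq S_{II}\preceq b\Sigma_{II}$ for all pairs $I\subset[p]$. After whitening, each $nS_{II}$ is a standard $2\times2$ Wishart matrix. The diagonal entries of its inverse have law $1/\chi^2_{n-1}$. Bernstein's inequality and a sum over the pairs give

$$
\mathbb P\big(\max(1-a,b-1)>u\big)\le Cp^2e^{-cnu^2}\quad(0\le u\le1),\qquad\mathbb E[a^{-8}+b^8]\le Cp^2.\tag{3}
$$

These two numbers control all M-matrices at once, because M-matrices have factor width two [17].

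**Proposition 1.** *For every $N\subset[p]$ and every M-matrix $K$ indexed by $N$,*
$$a\langle\Sigma_{NN},K\rangle\le\langle S_{NN},K\rangle\le b\langle\Sigma_{NN},K\rangle.$$

*Proof.* The vector $v=K^{-1}\mathbf 1$ is positive, and
$$
K=\sum_{i<j}|K_{ij}|v_iv_j\Big(\frac{e_i}{v_i}-\frac{e_j}{v_j}\Big)\Big(\frac{e_i}{v_i}-\frac{e_j}{v_j}\Big)^\top+\sum_i\frac{e_ie_i^\top}{v_i}.
$$
Each term is positive semidefinite and involves at most two indices, so it satisfies both inequalities. ∎

On the almost sure event $a>0$, the objective $\Phi_S$ is therefore coercive on $\mathcal M$, and (1) has a unique solution. The optimality conditions are

$$
W\ge S,\qquad W_{ij}=S_{ij}\ \text{ on }\ \mathcal S\triangleq\{(i,j):\hat\Theta_{ij}\ne0\}.\tag{4}
$$

The support $\mathcal S$ contains the diagonal, and $|\mathcal S|=p(\bar d+1)$. By (4), $\langle S,\hat\Theta\rangle=p$, so that

$$
\lambda_{\min}(\Sigma)\|\hat\Theta\|\le\langle\Sigma,\hat\Theta\rangle\le p/a.\tag{5}
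$$

**Jacobian with respect to the data.** Let $\mathcal V$ be the space of symmetric matrices supported on $\mathcal S$. For a symmetric $E$, let $JE$ be the unique $\Delta\in\mathcal V$ such that $W\Delta W$ and $E$ agree on $\mathcal S$. This is the operator $[(W\otimes W)_{\mathcal S,\mathcal S}]^{-1}$ of [4, Props. 3 and 4]. It satisfies

$$
\langle E,JE\rangle=\max_{\Delta\in\mathcal V}\ 2\langle E,\Delta\rangle-\operatorname{tr}(\Delta W\Delta W).\tag{6}
$$

The derivation in [4] assumes non-degeneracy. We only need the formula almost everywhere, which lets us drop that assumption.

**Proposition 2.** *The map $X\mapsto\hat\Theta$ is locally Lipschitz on $\{a>0\}$. At almost every $X$, its differential is $\mathrm d\hat\Theta=-J\,\mathrm dS$.*

*Proof.* Take two data sets and mark the second with primes. Optimality gives $\langle S-W,\hat\Theta'-\hat\Theta\rangle\ge0$ and $\langle S'-W',\hat\Theta-\hat\Theta'\rangle\ge0$. Adding these and using $W'-W=W'(\hat\Theta-\hat\Theta')W$, we get
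$$
\langle S'-S,\hat\Theta-\hat\Theta'\rangle\ge\langle W'-W,\hat\Theta-\hat\Theta'\rangle\ge\frac{\|\hat\Theta-\hat\Theta'\|_F^2}{\|\hat\Theta\|\,\|\hat\Theta'\|}.
$$
With (5), this proves the first claim.

A locally Lipschitz function is differentiable almost everywhere, and its gradient vanishes almost everywhere on its zero set [18]. Applying this to each entry gives $\mathrm d\hat\Theta\in\mathcal V$ almost everywhere. If $\hat\Theta_{ij}\ne0$, the equality $W_{ij}=S_{ij}$ holds on a neighborhood of $X$. Differentiating it gives $-(W\,\mathrm d\hat\Theta\,W)_{ij}=\mathrm dS_{ij}$ on $\mathcal S$. ∎

**Integrating the Jacobian.** Let $\ell_1,\dots,\ell_p$ be the columns of the lower triangular Cholesky factor of $\Sigma$. Then $x_t=\sum_kz_{tk}\ell_k$ with independent standard normal $z_{tk}$. Set $E_{tk}=\ell_kx_t^\top+x_t\ell_k^\top$, so that $\partial S/\partial z_{tk}=E_{tk}/n$. The weighted trace that we study is

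$$
T=\sum_{k=1}^pT_k,\qquad T_k=\frac1{2n}\sum_{t=1}^n\langle E_{tk},JE_{tk}\rangle\ge0.
$$

**Proposition 3.** *One has $\mathbb ET=n\,\mathbb E\langle\Sigma-S,\hat\Theta\rangle=n\,(\mathbb E\langle\Sigma,\hat\Theta\rangle-p)$.*

*Proof.* Let $g_{tk}=\ell_k^\top\hat\Theta x_t$, so that $n\langle S,\hat\Theta\rangle=\sum_{t,k}z_{tk}g_{tk}$. Almost surely the rows other than $x_t$ already ensure $a>0$. Hence $g_{tk}$ is locally Lipschitz in $z_{tk}$ on the whole line. By Proposition 2, almost everywhere,
$$
\frac{\partial g_{tk}}{\partial z_{tk}}=\ell_k^\top\hat\Theta\ell_k-\frac1{2n}\langle E_{tk},JE_{tk}\rangle.
$$
This derivative is integrable by (3) and (5), since (6) gives $\langle E,JE\rangle\le\|\hat\Theta\|^2\|E\|_F^2$. Gaussian integration by parts yields $\mathbb E[z_{tk}g_{tk}]=\mathbb E[\partial g_{tk}/\partial z_{tk}]$. It remains to sum over $t$ and $k$. ∎

## 3 The general case

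Let $\gamma\ge1$ be the smallest number such that, in some ordering, every variable has conditional variance at least $1/\gamma$ given its predecessors. We number the variables in this order, so that $(\ell_i)_i^2\ge1/\gamma$.

One always has $\gamma\le1/\lambda_{\min}(\Sigma)$. If $\Sigma^{-1}\in\mathcal M$, no eigenvalue condition is needed:

$$
\gamma\le1/(1-\rho),\qquad\rho=\max_{i\ne j}\Sigma_{ij}.\tag{7}
$$

Indeed, for $U\subset[p]$ the matrix $K=\Sigma_{UU}^{-1}$ is an M-matrix, and (2) gives $|U|=\langle K,\Sigma_{UU}\rangle\ge(1-\rho)\operatorname{tr}K$. So some $j\in U$ has conditional variance $1/K_{jj}\ge1-\rho$ given the rest of $U$. Starting from $U=[p]$, we place this $j$ last and repeat on $U\setminus\{j\}$.

We now show that $T_i$ detects every edge at $i$. The degree $d_i$ may exceed $n$, in which case $S$ is singular on the neighborhood of $i$. The argument still applies, because the marginal of the fitted model on that neighborhood is MTP₂.

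**Proposition 4.** *Let $\gamma'=1$ if $\Sigma^{-1}\in\mathcal M$, and $\gamma'=\gamma$ otherwise. Almost surely,*
$$
\bar d\le\frac{\gamma'b}{a}\Big(\frac{\gamma b\,T}{p}+1\Big).
$$

*Proof.* Fix $i$, let $N$ consist of $i$ and its neighbors in $\hat G$, and put $\lambda=(\ell_i)_i$. In (6), take $\Delta=e_iv^\top+ve_i^\top$, with $v$ supported on $N$ and $(Wv)_i=0$. Then $\Delta\in\mathcal V$, and
$$
\operatorname{tr}(\Delta W\Delta W)=2S_{ii}\,v^\top Wv,\qquad\langle E_{ti},\Delta\rangle=2v_N^\top y_t,\qquad y_t\triangleq(\lambda x_t+x_{ti}\ell_i)_N.
$$
Maximizing over these $v$ gives
$$
\langle E_{ti},JE_{ti}\rangle\ge\frac2{S_{ii}}\,y_t^\top Qy_t,\qquad Q\triangleq W_{NN}^{-1}-\frac{e_ie_i^\top}{W_{ii}}\succeq0.
$$
With $s=Se_i$, we have
$$
\frac1n\sum_ty_ty_t^\top=\big(\lambda^2S+\lambda(s\ell_i^\top+\ell_is^\top)+S_{ii}\ell_i\ell_i^\top\big)_{NN}.
$$
By (4), $s_N=W_{NN}e_i$, hence $Qs_N=0$. The cross terms thus vanish against $Q$, and the last term contributes a nonnegative amount. Since $\lambda^2\ge1/\gamma$ and $S_{ii}\le b$,

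$$
\gamma b\,T_i\ge\langle Q,S_{NN}\rangle=\langle W_{NN}^{-1},S_{NN}\rangle-1\ge a\langle W_{NN}^{-1},\Sigma_{NN}\rangle-1.\tag{8}
$$

The last step applies Proposition 1 to the M-matrix $W_{NN}^{-1}$.

We claim that $\langle W_{NN}^{-1},\Sigma_{NN}\rangle\ge|N|/(\gamma'b)$. The determinant of $\Sigma_{NN}$ is a product of conditional variances, each at least $1/\gamma$. Hadamard's inequality gives $\det W_{NN}\le b^{|N|}$. The arithmetic-geometric mean inequality for the eigenvalues of $W_{NN}^{-1}\Sigma_{NN}$ then proves the claim with $\gamma'=\gamma$.

If $\Sigma^{-1}\in\mathcal M$, then $\Sigma_{NN}^{-1}$ is an M-matrix. By (4) and Proposition 1,
$$
\langle\Sigma_{NN}^{-1},W_{NN}\rangle\le\langle\Sigma_{NN}^{-1},S_{NN}\rangle\le b|N|.
$$
By Cauchy–Schwarz on the same eigenvalues, $\langle W_{NN}^{-1},\Sigma_{NN}\rangle\langle\Sigma_{NN}^{-1},W_{NN}\rangle\ge|N|^2$. This proves the claim with $\gamma'=1$.

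Inserting the claim in (8) gives $d_i+1\le(\gamma'b/a)(\gamma bT_i+1)$, which we average over $i$. ∎

The upper bound follows by taking expectations.

**Theorem 5.** *If $n\ge C\log p$, then for every $\Sigma\succ0$,*
$$\mathbb E\bar d\le C\gamma^2\sqrt{n\log p}.$$
*If moreover $\Sigma^{-1}\in\mathcal M$, then*
$$\mathbb E\bar d\le C\gamma\sqrt{n\log p}\le\frac{C}{1-\rho}\sqrt{n\log p}.$$

*Proof.* Proposition 3 and (5) give $\mathbb ET\le np\,\mathbb E(1/a-1)_+$. By (3) and Cauchy–Schwarz,
$$
\mathbb E(1/a-1)_+\le2\,\mathbb E(1-a)_++\mathbb E\big[a^{-1}\mathbb 1_{a<1/2}\big]\le C\sqrt{\frac{\log p}n}+Cp^2e^{-cn}.
$$
Hence $\mathbb ET\le Cp\sqrt{n\log p}$. The event $\{a\ge1/2,\ b\le2\}$ has probability at least $1-1/p$. On it we use Proposition 4, and off it we use $\bar d\le p$. This gives $\mathbb E\bar d\le8\gamma\gamma'\,\mathbb ET/p+4\gamma'+1$. We conclude with (7). ∎

## 4 The independent case

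In this section $\Sigma=I$. From now on, limits are taken in the following regime.

**Assumption 6** (High dimension). *$n\to\infty$, $p/\sqrt n\to\infty$ and $(\log p)^4/n\to0$.*

Set
$$L=\log(p^2/n),\qquad D=\sqrt{nL}.$$
Then $L$, $D/\log p$ and $p/D=e^{L/2}/\sqrt L$ all tend to infinity. We call an event *likely* if it has probability $1-O(p^{-10})$. By (3), it is likely that $a$ and $b$ are $1+o(1)$.

**Thresholded correlations.** Let $R_{jk}=S_{jk}/\sqrt{S_{jj}S_{kk}}$. This is the Gram matrix of $p$ independent uniform points on the unit sphere of $\mathbb R^n$. For a fixed $m\in(0,1)$, define a threshold $\tau$ and a matrix $A$ with zero diagonal by
$$
(p-1)\,\mathbb E(R_{12}-\tau)_+=m,\qquad A_{jk}=(R_{jk}-\tau)_+\quad(j\ne k).
$$
Let $r_j=\sum_kA_{jk}$. In the rest of this section, constants may depend on $m$.

**Proposition 7.** *Under Assumption 6:*

1. *$\tau\sim D/n=L/D$;*
2. *it is likely that $\max_j|r_j-m|=o(1)$, and $\operatorname{Var}r_j=O(1/D)$;*
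3. *$\|A\|_F^2\sim2mp/D$, in expectation and in probability;*
4. *for fixed $x>0$, $\#\{(j,k):A_{jk}>x/D\}\sim me^{-x}pD$ in probability;*
5. *$\mathbb E\operatorname{tr}A^4=O(1+p/D^2)$.*

*Proof.* The density of $R_{12}$ is $f(r)=c_n(1-r^2)^{(n-3)/2}$, with $c_n\sim\sqrt{n/2\pi}$. Consider any threshold $\tau=\theta/\sqrt n$ with $\theta^2\asymp L$, and let $\varphi$ be the standard normal density. Since $\theta^4=o(n)$, we have $f(\tau)\sim\sqrt n\,\varphi(\theta)$. For $y\ge0$, the ratio $f(\tau+y/(n\tau))/f(\tau)$ tends to $e^{-y}$ and is at most $e^{-y/2}$. Therefore

$$
\mathbb E(R_{12}-\tau)_+\sim\frac{\varphi(\theta)}{\theta^2\sqrt n}.\tag{9}
$$

Multiplied by $p$, this tends to $0$ at $\theta^2=(1+\delta)L$ and to $\infty$ at $\theta^2=(1-\delta)L$, for any fixed $\delta\in(0,1)$. Item 1 follows by monotonicity.

The same estimates on $f$ give, for fixed $q\ge1$ and $x>0$,
$$
p\,\mathbb E(DA_{12})^q\sim mD\,q!,\qquad p\,\mathbb P(DA_{12}>x)\sim mDe^{-x},
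$$
and $p\,\mathbb E(DA_{12})^q\le CD\,3^qq!$ for all integers $q\ge1$. For fixed $j$, the $A_{jk}$ with $k\neq j$ are i.i.d. Bernstein's inequality gives $\mathbb P(|r_j-m|>\delta)\le2e^{-c\delta^2D}$ for $\delta\le1$, and item 2 follows. The $R_{jk}$ with $j<k$ are pairwise independent, so Chebyshev's inequality gives items 3 and 4.

For item 5, the closed walks with a repeated vertex contribute at most $2\sum_j\mathbb E(\sum_kA_{jk}^2)^2=O(p/D^2)$. The other walks contribute at most $p^4\,\mathbb Eh(R_{13})^2$, where $h(w)=\mathbb E[A_{12}A_{32}\mid R_{13}=w]\le1$. For $|w|\le1/2$, the conditional density of $(R_{12},R_{32})$ at $(r,s)$ is
$$
\frac{n-2}{2\pi\sqrt{1-w^2}}\Big(1-\frac{r^2-2wrs+s^2}{1-w^2}\Big)_+^{(n-4)/2}\le n\,e^{-\nu(r^2+s^2)/2},
$$
with $\nu=(n-4)(1-|w|)$. By (9),
$$h(w)\le n\,e^{-\nu\tau^2}(\nu\tau)^{-4}\le Cp^{-2}e^{\theta^2|w|}.$$
Finally, $R_{13}$ is sub-Gaussian with variance proxy $1/n$. Hence $\mathbb Ee^{2\theta^2|R_{13}|}\le2e^{2\theta^4/n}=O(1)$ and $\mathbb P(|R_{13}|>1/2)=o(p^{-4})$. The other walks thus contribute $O(1)$. ∎

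**The exact count.** The Jacobian will show that $\hat G$ has at most about $pD/2$ edges. A comparison of likelihoods will show that it contains almost all of the $pD/2$ most correlated pairs.

**Theorem 8.** *Let $\Sigma$ be diagonal. Under Assumption 6,*
$$
\mathbb E\left|\frac{\bar d}{\sqrt{n\log(p^2/n)}}-1\right|\to0.
$$
*Moreover, $\hat G$ differs in $o_{\mathbb P}(pD)$ edges from the graph of the $\lfloor pD/2\rfloor$ largest sample correlations.*

*Proof.* Let $\tilde\Theta_{jk}=\sqrt{S_{jj}S_{kk}}\,\hat\Theta_{jk}$. This matrix minimizes $\Phi_R$ over $\mathcal M$ and has graph $\hat G$. Its inverse has unit diagonal, so $\tilde\Theta_{jj}\ge1$ and $\log\det\tilde\Theta\ge0$. We will twice use the inequality

$$
\langle V,\tilde\Theta\rangle-\log\det\tilde\Theta-p\ge\log\det V\qquad(V\succ0).\tag{10}
$$

*Upper bound.* Fix $m<1/4$ and let $\omega=\operatorname{tr}\tilde\Theta-p\ge0$. Since $\langle R,\tilde\Theta\rangle=p$, inequality (2) gives
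$$
\omega=\sum_{j\ne k}R_{jk}|\tilde\Theta_{jk}|\le\tau(p+\omega)-\langle A,\tilde\Theta\rangle.
$$
It is likely that $\|A\|\le\max_jr_j\le2m$. In that case $V=I+A/(4m)$ satisfies $\log\det V\ge-\|A\|_F^2/(4m)^2$, because $\operatorname{tr}A=0$. Then (10) gives $-\langle A,\tilde\Theta\rangle\le4m\omega+\|A\|_F^2/(4m)$, and so

$$
(1-\tau-4m)\,\omega\le\tau p+\|A\|_F^2/(4m).\tag{11}
$$

The last term has expectation $O(p/D)=o(\tau p)$.

Returning to the original scale,
$$
\operatorname{tr}\hat\Theta-p=\sum_j\Big(\frac1{S_{jj}}-1\Big)+\sum_j\frac{\tilde\Theta_{jj}-1}{S_{jj}}\le\sum_j\Big(\frac1{S_{jj}}-1\Big)+\frac\omega a.
$$
The first sum has expectation $2p/(n-2)=o(\tau p)$. Off the likely events we use $\omega/a\le bp/a^2$, which contributes $o(1)$ by (3) and Cauchy–Schwarz. Since $\tau p\to\infty$, Proposition 3 and (11) give
$$\mathbb ET\le(1+o(1))\,pD/(1-4m).$$
We apply Proposition 4 with $\gamma=\gamma'=1$ when $a,b=1+o(1)$, and use $\bar d\le p$ otherwise. Letting $m\to0$ yields $\limsup\mathbb E\bar d/D\le1$.

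*Lower bound.* Fix $m\in(0,1)$ and work on the likely event of Proposition 7. Let $B$ equal $A$ on the edges of $\hat G$ and $0$ elsewhere. Let $H_{jk}=A_{jk}/\sqrt{r_jr_k}$. This normalized adjacency matrix has its spectrum in $[-1,1]$, and $H_{jk}=(1+o(1))A_{jk}/m$ uniformly.

Both $B$ and $H$ lie entrywise between $0$ and $CA$. By items 3 and 5, the eigenvalues $\mu_k$ of either matrix satisfy

$$
\sum_k|\mu_k|^3\le C\|A\|_F\sqrt{\operatorname{tr}A^4}=O_{\mathbb P}\Big(\frac pD\sqrt{\frac Dp+\frac1D}\Big)=o_{\mathbb P}\Big(\frac p{D\log L}\Big).\tag{12}
$$

We first bound $\Phi_R(\tilde\Theta)$ from below. Take $V=(1-\tau)I+B$, which is positive definite since $\|B\|\le m+o(1)$. The matrices $R$ and $V+\tau\mathbf 1\mathbf 1^\top$ have the same diagonal, and the second is at least the first on the edges of $\hat G$. Hence
$$\langle R,\tilde\Theta\rangle\ge\langle V+\tau\mathbf 1\mathbf 1^\top,\tilde\Theta\rangle\ge\langle V,\tilde\Theta\rangle.$$
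We expand $\log\det V$ to second order in (10). Using $\operatorname{tr}B=0$, (12) and $\tau^2p=o(p/D)$, we obtain

$$
\Phi_R(\tilde\Theta)-p\ge-\tau p-\tfrac12\|B\|_F^2-o_{\mathbb P}(p/D).\tag{13}
$$

For a bound from above, take the competitor $\Theta^\circ=I-(1-L^{-2})H\in\mathcal M$. By item 2,
$$
0\le p-\mathbf 1^\top H\mathbf 1=\tfrac12\sum_{j,k}A_{jk}\big(r_j^{-1/2}-r_k^{-1/2}\big)^2\le C\sum_j(r_j-m)^2=O_{\mathbb P}(p/D).
$$
Consequently,
$$\langle R,H\rangle=\tau\mathbf 1^\top H\mathbf 1+\langle A,H\rangle=\tau p+(2+o_{\mathbb P}(1))\,p/D.$$
For $|\mu|\le1-L^{-2}$ we have $-\log(1-\mu)\le\mu+\mu^2/2+C|\mu|^3\log L$. With $\operatorname{tr}H=0$, item 3 and (12), this gives $-\log\det\Theta^\circ\le(1/m+o_{\mathbb P}(1))\,p/D$. Since $L^{-2}\tau p=o(p/D)$,

$$
\Phi_R(\tilde\Theta)-p\le\Phi_R(\Theta^\circ)-p\le-\tau p-\big(2-1/m-o_{\mathbb P}(1)\big)\,p/D.\tag{14}
$$

Comparing (13) and (14), we find
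$$
\|A-B\|_F^2=\|A\|_F^2-\|B\|_F^2\le\Big(\frac{2(1-m)^2}m+o_{\mathbb P}(1)\Big)\frac pD.
$$
Put $x=\sqrt{1-m}$. By item 4, there are $(me^{-x}+o_{\mathbb P}(1))\,pD$ ordered pairs with $A_{jk}>x/D$. By the last display, at most $(2(1-m)/m+o_{\mathbb P}(1))\,pD$ of them are missing from $\hat G$.

Letting $m\to1$ shows that $(1-\bar d/D)_+\to0$ in probability, hence in mean. With the upper bound, this proves the first statement. With probability tending to one, the pairs just counted are among the $\lfloor pD/2\rfloor$ most correlated. As $m\to1$, those that are edges of $\hat G$ make up almost all of both graphs, which proves the second statement. ∎

## 5 The well-conditioned case

We now assume that $\Theta^\star=\Sigma^{-1}\in\mathcal M$ and that the spectrum of $\Sigma$ lies in $[1/\kappa,\kappa]$ for a fixed $\kappa$. Nothing else is assumed about the true graph. For instance, $\Sigma=(1-1/p)I+\mathbf 1\mathbf 1^\top/p$ has a complete graph and satisfies this with $\kappa=2$.

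A lower bound on $\bar d$ requires a converse to Proposition 4. From (6) we have $\langle E,JE\rangle\le\|\hat\Theta\|^2\sum_{(i,j)\in\mathcal S}E_{ij}^2$. Also,
$$\sum_{t,k}(E_{tk})_{ij}^2=n(S_{ii}+S_{jj}+2\Sigma_{ij}S_{ij})\le4nb.$$
Hence

$$
T\le2b\,\|\hat\Theta\|^2\,p(\bar d+1).\tag{15}
$$

**Bounding the estimator.** The bound (5) on $\|\hat\Theta\|$ is too weak here. To improve it, we use the fact that a Gaussian sample has no large set of almost exactly orthogonal columns.

**Proposition 9.** *Under Assumption 6, it is likely that $\|\hat\Theta\|\le(2+o(1))\kappa$.*

*Proof.* Let $u=1/(5\sqrt{\kappa n})$ and $q=\lceil4\log p\rceil+1$. Call a set $U\subset[p]$ *flat* if $S_{jj}\ge1/2$ for all $j\in U$ and $|S_{jk}|<u$ for all distinct $j,k\in U$. If $U$ is flat and $|U|<q$, Gershgorin's theorem gives $S_{UU}\succeq I/4$ for large $n$.

Condition on the columns indexed by such a set, and let $j\notin U$. The vector $S_{Uj}$ is Gaussian with covariance $\succeq S_{UU}/(\kappa n)\succeq I/(4\kappa n)$. It falls in $[-u,u]^{|U|}$ with probability at most $(2u\sqrt{2\kappa n/\pi})^{|U|}\le e^{-|U|}$. Adding columns one at a time, we see that a flat set of size $q$ exists with probability at most $p^qe^{-q(q-1)/2}\le p^{-q}$.

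Let $\Gamma$ be the adjacency matrix of the pairs with $|S_{jk}|\ge u$. It is thus likely that $a\ge1/2$ and that $\Gamma$ has independence number $\alpha<q$. The Motzkin–Straus theorem [19] states that $\beta^\top(I+\Gamma)\beta\ge\|\beta\|_1^2/\alpha$ for all $\beta\ge0$. Entrywise, $W\ge\max(S,0)=(S+|S|)/2$ and $|S|\ge u(I+\Gamma)$. Since $S\succeq0$, we get

$$
\beta^\top W\beta\ge\frac u{2q}\|\beta\|_1^2\qquad(\beta\ge0).\tag{16}
$$

Fix $i$ and write $\hat\Theta e_i=\hat\Theta_{ii}(e_i-\beta)$, with $\beta\ge0$ and $\beta_i=0$. Then $\beta^\top W\beta=W_{ii}-1/\hat\Theta_{ii}\le b$, so (16) gives $\|\beta\|_1^2=O(\sqrt n\log p)$. By (4), $W_{ij}=S_{ij}$ whenever $\beta_j>0$, and $W\ge S$. Therefore

$$
\frac1{\hat\Theta_{ii}}=(e_i-\beta)^\top W(e_i-\beta)\ge\frac1n\|X_i-X\beta\|_2^2.\tag{17}
$$

The vector $\xi_i=X\Theta^\star e_i/\sqrt{\Theta^\star_{ii}}$ is standard normal. The expectation of $\langle\xi_i,X_j\rangle/n$ is $0$ for $j\ne i$, and $(\Theta^\star_{ii})^{-1/2}\ge\kappa^{-1/2}$ for $j=i$. By Bernstein's inequality, it is likely that all these averages, and all $\|\xi_i\|_2^2/n$, are within $\varepsilon=C\sqrt{\log p/n}$ of their expectations.

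Assumption 6 gives $\varepsilon\|\beta\|_1\to0$. Thus $\langle\xi_i,X_i-X\beta\rangle/n\ge\kappa^{-1/2}-o(1)$. Cauchy–Schwarz and (17) give $\hat\Theta_{ii}\le(1+o(1))\kappa$, uniformly in $i$. Finally, for every $v$,
$$v^\top\hat\Theta v\le v^\top\hat\Theta v+|v|^\top\hat\Theta|v|\le2\sum_i\hat\Theta_{ii}v_i^2.\qquad∎$$

**Bounding the trace from below.** The data contain a component of independent noise. The MLE fits this noise as it does in Section 4, which forces $\mathbb ET$ to be large.

**Theorem 10.** *Let $\Sigma^{-1}\in\mathcal M$, with the spectrum of $\Sigma$ in $[1/\kappa,\kappa]$ for a fixed $\kappa$. Under Assumption 6,*
$$
\frac{1-o(1)}{64\,\kappa^4}\sqrt{n\log(p^2/n)}\ \le\ \mathbb E\bar d\ \le\ C\kappa\sqrt{n\log p}.
$$
*In particular, $\mathbb E\bar d\asymp\sqrt{n\log p}$ when $p\ge n^{1/2+\delta}$ for a fixed $\delta>0$.*

*Proof.* The upper bound is Theorem 5 with $\gamma\le\kappa$.

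For the lower bound, write $X=\kappa^{-1/2}Y+X'$. Here $Y$ has independent standard normal entries, and $X'$ is independent of $Y$ with i.i.d. rows $\mathcal N(0,\Sigma-I/\kappa)$. Build $\tau$ and $A$ from the correlations of $Y$ as in Section 4, with $m=1/2$. Replace $A$ by $0$ off the likely event of Proposition 7, so that $\|A\|\le1$ for large $n$.

Then $\Theta^\circ=\Theta^\star-A/(2\kappa)$ belongs to $\mathcal M$. The matrix $M=\Sigma^{1/2}A\Sigma^{1/2}/(2\kappa)$ has norm at most $1/2$, so $-\log\det(I-M)\le\operatorname{tr}M+\|M\|_F^2$. This gives
$$
\Phi_S(\hat\Theta)\le\Phi_S(\Theta^\circ)\le\Phi_S(\Theta^\star)-\frac{\langle S-\Sigma,A\rangle}{2\kappa}+\frac{\|A\|_F^2}4.
$$
On the other hand, $\Phi_\Sigma(\hat\Theta)\ge\Phi_\Sigma(\Theta^\star)=\mathbb E\Phi_S(\Theta^\star)$. By Proposition 3,
$$
\frac{\mathbb ET}n=\mathbb E\big[\Phi_\Sigma(\hat\Theta)-\Phi_S(\hat\Theta)\big]\ge\frac{\mathbb E\langle S-\Sigma,A\rangle}{2\kappa}-O(p/D).
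$$

For $j\ne k$, we have $\mathbb E[S_{jk}-\Sigma_{jk}\mid Y]=\langle Y_j,Y_k\rangle/(\kappa n)$. The matrix $A$ depends only on the directions of the columns of $Y$, which are independent of their norms. Moreover $(\mathbb E\|Y_j\|_2)^2\ge n/2$, and the correlations of $Y$ exceed $\tau$ on the support of $A$. Hence
$$
\mathbb E\langle S-\Sigma,A\rangle\ge\frac\tau{2\kappa}\,\mathbb E[\mathbf 1^\top A\mathbf 1]=(1-o(1))\frac{\tau p}{4\kappa}.
$$
Since $p/D=o(\tau p)$ and $n\tau\sim D$, we obtain $\mathbb ET\ge(1-o(1))\,pD/(8\kappa^2)$.

By (15) and Proposition 9, it is likely that $T\le(8+o(1))\kappa^2p(\bar d+1)$. In all cases, (5) and (15) give $T\le2\kappa^2p^4b/a^2$. So $\mathbb ET^2=O(p^{10})$ by (3), and the complement of the likely event contributes $O(1)$ to $\mathbb ET$. Comparing the two bounds on $\mathbb ET$ concludes the proof. ∎

## Conclusion

The restricted Kronecker Jacobian, derived in [4] for hyperparameter tuning, also measures the size of the support. Integrating it quantifies the sparsity produced by total positivity. For well-conditioned MTP₂ models with $p\ge n^{1/2+\delta}$ and $n\gg\log^4p$, the MLE has $\Theta(p\sqrt{n\log p})$ edges in expectation. This is a vanishing fraction of all pairs even if the true graph is complete. It is also far more than the true number of edges if the true degrees are bounded.

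Three questions remain. We do not know whether Theorem 5 holds without the factor $\gamma$, which matters when some correlations approach one. For dependent variables, the leading constant is open, as is the exact logarithmic factor when $p=n^{1/2+o(1)}$. Finally, our bounds concern the average degree and leave the maximum degree open.

## References

[1] S. Karlin and Y. Rinott. M-matrices as covariance matrices of multinormal distributions. *Linear Algebra Appl.*, 1983.

[2] M. Slawski and M. Hein. Estimation of positive definite M-matrices and structure learning for attractive Gaussian Markov random fields. *Linear Algebra Appl.*, 2015.

[3] S. Lauritzen, C. Uhler and P. Zwiernik. Maximum likelihood estimation in Gaussian models under total positivity. *Ann. Statist.*, 2019.

[4] C. Pouliquen, P. Gonçalves, M. Massias and T. Vayer. Implicit differentiation for hyperparameter tuning the weighted Graphical Lasso. arXiv:2307.02130, 2023.

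[5] J. A. Soloff, A. Guntuboyina and M. I. Jordan. Covariance estimation with nonnegative partial correlations. arXiv:2007.15252, 2020.

[6] Y. Wang, U. Roy and C. Uhler. Learning high-dimensional Gaussian graphical models under total positivity without adjustment of tuning parameters. arXiv:1906.05159, 2019.

[7] J. Ying, J. V. de M. Cardoso and D. P. Palomar. Adaptive estimation of graphical models under total positivity. arXiv:2210.15471, 2022.

[8] I. Echave-Sustaeta Rodríguez, A. Abiad and F. Röttger. Learning Gaussian graphical models under total positivity via spectral graph sparsification. arXiv:2605.17154, 2026.

[9] Q. Bertrand, Q. Klopfenstein, M. Massias, M. Blondel, S. Vaiter, A. Gramfort and J. Salmon. Implicit differentiation for fast hyperparameter selection in non-smooth convex learning. *JMLR*, 2022.

[10] C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 1981.

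[11] M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Ann. Statist.*, 2000.

[12] H. Zou, T. Hastie and R. Tibshirani. On the "degrees of freedom" of the lasso. *Ann. Statist.*, 2007.

[13] P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, 2021.

[14] L. R. Haff. An identity for the Wishart distribution with applications. *J. Multivariate Anal.*, 1979.

[15] S. Fattahi and S. Sojoudi. Graphical Lasso and thresholding: equivalence and closed-form solutions. *JMLR*, 2019.

[16] A. Berman and R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[17] E. G. Boman, D. Chen, O. Parekh and S. Toledo. On factor width and symmetric H-matrices. *Linear Algebra Appl.*, 2005.

[18] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*, Section 3.1. CRC Press, 1992.

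[19] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 1965.
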